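# Deciding Visible Equivalence on All Instances for Guarded Two-Variable Programs with Tame Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

In answer set programming, one program with variables is meant to solve every instance of a problem, and it is often rewritten with the help of hidden predicates. Two versions are *visibly equivalent* if each visible interpretation extends to equally many stable models in both. Janhunen and Oikarinen verify this relation one ground instance at a time, provided that the visible atoms determine the hidden ones.

We prove that visible equivalence is decidable on all finite instances at once, with hidden guesses allowed, for guarded two-variable SMODELS programs with *tame* recursion. Tame recursion is linear and unary, and each recursive component either has unique justifications or is independent of hidden guesses. The class contains all tight programs of the language, as well as encodings of spanning trees and Hamiltonian circuits. The proof reduces counter-examples to a restricted shape and derives a differential equation for the sum of their squared discrepancies. The problem becomes undecidable if one linear component may violate tameness, if a rule may have two recursive body atoms, or if projections of stable models are compared without their multiplicities.

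## 1 Introduction

Answer set programming (ASP) separates a problem from its instances. The programmer writes a program with variables, an instance is supplied as a set of facts, and the resulting ground program is passed to a solver such as SMODELS (Simons et al. 2002). Encodings are revised many times, and a revision usually changes the auxiliary predicates. These are therefore hidden when versions are compared. *Visible equivalence* (Janhunen 2006) asks for a bijection between stable models that preserves their visible parts.

Janhunen and Oikarinen (2007) verify this relation by translating two programs into one whose stable models are counter-examples. Their method has two limitations. First, it compares ground programs, whereas the programmer needs to know that a revision is correct for every instance. Second, it requires *enough visible atoms*: the hidden part of a program must have exactly one stable model for each visible interpretation. Without such a condition, verification involves comparing numbers of stable models, which their method is designed to avoid.

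The first limitation cannot be removed in general, since equivalence is undecidable already for Datalog (Shmueli 1993). The theorem-proving method of Fandinno et al. (2023) covers all instances, but it is not a decision procedure and it excludes hidden guesses.

In this article, we remove both limitations for a class of guarded programs with two variables and predicates of arity at most two. The language has choice rules, weight rules over the neighbours of an element, and weight rules over the whole domain. Recursion must be linear and unary. If it depends on a hidden guess, each recursively derived atom must have only one available premise, as in the usual encoding of Hamiltonian circuits. We call such programs *tame*. Our main result, Theorem 5.10, computes for two tame programs a number $n_0$ such that visible equivalence on all instances with at most $n_0$ elements implies visible equivalence on all finite instances.

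Counting turns out to be what makes this possible. If multiplicities are ignored, as in equivalence under projection (Eiter et al. 2005), the problem is undecidable even for tight programs. We also show that the restrictions on linearity and on hidden guesses cannot be dropped (Theorem 6.1).

The closest earlier results concern equality of counting functions on graphs. Lovász (1967) characterizes equality of homomorphism counts by isomorphism, and Young (2022) extends this to weighted constraint satisfaction. Cai and Young (2025) use invariant theory to decide whether two finite sets of Holant signatures have equal values on all networks. Their setting covers local cardinality conditions on multigraphs of bounded degree. Programs require us to handle simple graphs of unbounded degree, global cardinality conditions, and the acyclicity that distinguishes stable models from supported ones, all at the same time. Acyclicity has been studied for finite satisfiability in two-variable logic, with counting and two forests by Charatonik and Witkowski (2016), and with arbitrarily many successor relations by Jeż et al. (2026). Those results need no guards, but they concern the existence of models rather than equality of their numbers.

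Sections 2 and 3 introduce the language and its semantics. Section 4 defines the verification problem and tame programs. Section 5 translates the problem into a zero test for a function on graphs and shows how to perform that test. Section 6 contains the undecidability results, and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Programs with Variables

Predicates have arity at most two, and the only terms are the variables $X$ and $Y$. Default negation is written $\sim$.

**Definition 2.1.** *Rules* have the forms

$$h\leftarrow l_1,\dots,l_k \tag{1}$$
$$\{h\}\leftarrow l_1,\dots,l_k \tag{2}$$
$$p(X)\leftarrow w\le\{a_1=w_1,\dots,a_k=w_k\} \tag{3}$$
$$p\leftarrow w\le\{a_1=w_1,\dots,a_k=w_k\} \tag{4}$$

where $h$ and the $a_i$ are atoms, and each $l_i$ is an atom, a negated atom, or the test $X\ne Y$. A rule (1) without a head is a *constraint*. We require the following.

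1. If both variables occur in a rule (1) or (2), then some positive body atom, a *guard*, contains both.
2. In (3), every $a_i$ contains $X$, and $w,w_1,\dots,w_k$ are natural numbers.
3. In (4), every $a_i$ contains at most one variable, and $w,w_1,\dots,w_k$ are integers.

A *program* is a finite set of such rules, so all our programs are guarded. Its predicates are divided into *visible* and *hidden* ones. Some visible predicates are designated as *input* predicates, and these never occur in heads.

An *instance* $I$ consists of a finite non-empty domain $U$ and a set of input facts over $U$. The ground program $P[I]$ contains these facts and all ground instances of the rules of $P$. In a weight rule, an atom with a variable that is absent from the head is replaced by the list of all its instances, and weights of equal atoms are added. An entry $a=-v$ with $v>0$ is read as ${\sim}a=v$, with the bound raised by $v$. Rules (4) can thus express bounds supplied by the instance, as in $\mathsf{ok}\leftarrow 0\le\{\mathsf{budget}(X)=1,\ \mathsf{in}(X)=-1\}$.

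The *positive dependency graph* has an edge from the head predicate of each rule to the predicate of each body atom not preceded by $\sim$. Its strongly connected components are the *components* of the program. A rule belongs to the component of its head predicate.

**Definition 2.2.** A *premise* of a rule is a positive body atom whose predicate is in the component of the rule. A component is *recursive* if one of its rules has a premise. A program is *tight* if it has no recursive component. It is *linear* if recursive components contain only unary predicates, rules (1) and (2) have at most one premise, and weight rules have none.

**Example 2.3.** Let $\mathsf e$, $\mathsf a$, and $\mathsf b$ be input predicates, and let all other predicates be hidden. Weight rules and constraints can require that $\mathsf a$ and $\mathsf b$ each hold for exactly one element, and that every element has exactly two incoming and two outgoing $\mathsf e$-arcs. Let $P_{\mathsf a}$ consist of these requirements and the rules

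$$\begin{array}{ll}
\{\mathsf t(X,Y)\}\leftarrow \mathsf e(X,Y),\ {\sim}\mathsf a(X). & \mathsf r(X)\leftarrow\mathsf a(X).\\
\mathsf{two}(X)\leftarrow 2\le\{\mathsf t(X,Y)=1\}. & \mathsf r(X)\leftarrow\mathsf t(X,Y),\ \mathsf r(Y).\\
\leftarrow\mathsf{two}(X). & \leftarrow{\sim}\mathsf r(X).
\end{array}$$

This program is linear. Its stable models correspond to the spanning trees directed towards the element satisfying $\mathsf a$. The program $P_{\mathsf b}$ uses $\mathsf b$ in place of $\mathsf a$ in the six displayed rules.

## 3 Stable Model Semantics

We use the ground semantics of Janhunen and Oikarinen (2007). The *reduct* for a set of atoms $M$ evaluates negative literals in $M$. It keeps a choice rule, as an ordinary rule, only if its head is in $M$. The set $M$ is *stable* if it violates no constraint and is the least model of its reduct.

A ground rule is *active* in $M$ if its body holds in $M$. A model $M$ of $P[I]$ is *supported* if each of its atoms is a fact of $I$ or the head of an active rule.

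**Definition 3.1.** Let $M$ be a supported model of $P[I]$, where $P$ is linear, and let $C$ be a recursive component. An atom of $M$ with predicate in $C$ is *pending* if every active rule with that head has a premise. A *justification* of $C$ is a function $\pi$ that assigns to each pending atom $a$ the premise of an active rule with head $a$. It is *acyclic* if every sequence $a,\pi(a),\pi(\pi(a)),\dots$ terminates.

The next lemma is a form of the characterization of stable models by Fages (1994).

**Lemma 3.2.** *For a linear program $P$, a set $M$ is a stable model of $P[I]$ if and only if it is a supported model in which every recursive component has an acyclic justification.*

*Proof.* Let $M$ be stable. In the iteration that builds the least model of the reduct, each non-input atom is first derived by the reduct of an active rule. If the atom is pending, this rule has a premise, which was derived earlier. These premises form acyclic justifications.

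Conversely, let $M$ be supported with acyclic justifications, and let $M'$ be the least model of its reduct. Then $M'\subseteq M$. We show that each $a\in M$ is in $M'$ by induction on its component and then on the length of its $\pi$-sequence. Facts are in $M'$. For any other $a$, take an active rule with premise $\pi(a)$ if $a$ is pending, and an active rule without a premise otherwise. Its positive body atoms that are true in $M$ belong to $M'$ by induction. Hence its reduct derives $a$. ∎

## 4 Notions of Equivalence

### 4.1 Visible Equivalence on All Instances

An *interpretation* of a set of predicates consists of a finite non-empty domain and a set of ground atoms over it. An interpretation $J$ of the visible predicates includes an instance $I$. We write $\#P(J)$ for the number of stable models of $P[I]$ with visible part $J$.

**Definition 4.1.** Programs $P$ and $Q$ with the same visible predicates and the same input predicates are *visibly equivalent on $I$* if $\#P(J)=\#Q(J)$ for every $J$ whose input part is $I$. We write $P\equiv_{\mathrm v}^{\forall}Q$ if this holds for every instance.

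For a fixed $I$, this is the usual relation $P[I]\equiv_{\mathrm v}Q[I]$.

**Example 4.2.** In a digraph where each vertex has equal in-degree and out-degree, the number of spanning trees directed towards a root does not depend on the root (van Aardenne-Ehrenfest and de Bruijn 1951). Hence $P_{\mathsf a}\equiv_{\mathrm v}^{\forall}P_{\mathsf b}$ in Example 2.3. Since the trees are hidden, these programs do not have enough visible atoms.

### 4.2 Tame Programs

Call an occurrence of a body atom *negative* if it is negated or has a negative weight. The *guessed* predicates form the least set of hidden predicates that contains

- each hidden predicate that occurs in the head of a choice rule,
- each predicate on a dependency cycle that consists of hidden predicates and uses a negative occurrence, and
- each hidden predicate defined by a rule that mentions a guessed predicate.

All other predicates, including all visible ones, are *determined*.

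**Definition 4.3.** A recursive component of a linear program is *settled* if its rules mention only determined predicates. It is *functional* if it has exactly one justification in every supported model, for every instance. A program is *tame* if it is linear and each recursive component is settled or functional.

Tight programs are tame, however they use hidden atoms. Linear programs without guessed predicates are also tame. In Example 2.3, the component $\{\mathsf r\}$ is functional because each element has at most one outgoing $\mathsf t$-arc. The same reason applies to the reachability predicate in an encoding of Hamiltonian circuits. Although functionality is a semantic condition, it is decidable (Corollary 5.11).

## 5 Translation-Based Verification

Our strategy has three steps.

1. Translate $P$ and $Q$ into an integer-valued function $Z$ on graphs whose non-zero values indicate counter-examples.
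2. Show that if $Z$ is non-zero somewhere, it is non-zero on a graph with boundedly many vertices of large degree.
3. Sum $Z^2$ over such graphs and test whether the resulting power series vanishes.

### 5.1 Counting Schemes

Graphs are finite, non-empty, and simple. An edge $\{u,v\}$ has two *darts* $(u,v)$ and $(v,u)$. An *alphabet* consists of finitely many vertex letters and finitely many dart letters, with an involution $\gamma\mapsto\bar\gamma$ on the latter. In a graph *over* an alphabet, every vertex and dart has a letter, and the letters of opposite darts correspond under the involution.

We identify an interpretation with the following graph on its domain. The letter of $u$ records the true atoms over $\{u\}$, including the nullary ones. Distinct elements $u,v$ are adjacent if some true atom contains both, and the letter of $(u,v)$ records these atoms.

For a digraph $F$, define

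$$\chi(F)=\sum_{\mathcal K}(-1)^{|\mathcal K|},$$

where $\mathcal K$ ranges over all sets of pairwise node-disjoint directed cycles, including the empty set. Loops count as cycles. If all out-degrees are at most one, distinct cycles are disjoint. In that case $\chi(F)$ is $1$ if $F$ is acyclic and $0$ otherwise.

**Definition 5.1.** A *scheme* for graphs over a given alphabet consists of

1. a second alphabet of *colours*, with a projection to letters that respects the involutions;
2. a threshold $\theta\ge1$;
3. a finite set $T$ of *tracks*, and a relation $A_\gamma\subseteq T\times T$ for each vertex or dart colour $\gamma$; and
4. an integer-valued function $\lambda$ on censuses, as defined below, that takes finitely many values, each on a set given by a formula of Presburger arithmetic.

A *colouring* $H$ of a graph $G$ with vertex set $V$ replaces letters by colours that project to them, respecting the involution. The *profile* of a vertex consists of its colour and, for each dart colour, the number of outgoing darts of that colour, capped at $\theta$. The *census* $\mathrm{cen}(H)$ gives the exact number of vertices of each profile.

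The digraph $F(H)$ has node set $V\times T$. A vertex $u$ of colour $\gamma$ contributes the arcs $(u,i)\to(u,j)$ for $(i,j)\in A_\gamma$. A dart $(u,v)$ of colour $\gamma$ contributes the arcs $(u,i)\to(v,j)$ for $(i,j)\in A_\gamma$. The *scheme function* is

$$Z(G)=\sum_{H\text{ colouring of }G}\lambda(\mathrm{cen}(H))\,\chi(F(H)).$$

Since graphs are non-empty, we may assume $\lambda(0)=0$.

**Lemma 5.2.** *Scheme functions are effectively closed under differences and products.*

*Proof.* Use the larger threshold and the disjoint union of the tracks. For a difference, take the disjoint union of the colours. Let $\lambda$ be $\lambda_1$ if only colours of the first scheme occur, $-\lambda_2$ if only colours of the second occur, and $0$ otherwise. For a product, take pairs of colours with the same projection and let $\lambda=\lambda_1\lambda_2$. The original censuses are linear functions of the new one, and $\chi$ is multiplicative over disjoint unions. ∎

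### 5.2 Translating Programs

Let $P$ be linear, let $\mathcal C$ be a set of its recursive components, and let $\Sigma$ be a finite set of predicates containing its input predicates. For an interpretation $K$ of $\Sigma$, let $\mathrm{Just}_{P,\mathcal C}(K)$ be the number of pairs $(M,\pi)$ such that

- $M$ is a supported model of $P$ on the input part of $K$ and agrees with $K$ on their common predicates, and
- $\pi$ consists of an acyclic justification for each component in $\mathcal C$.

On graphs that represent no interpretation, the value is $0$.

**Lemma 5.3.** *The function $\mathrm{Just}_{P,\mathcal C}$ is a scheme function, and its scheme can be computed.*

The proof is in Appendix A. For a functional component, counting justifications introduces no extra multiplicity. A settled component may have many justifications. We arrange for these to multiply the counts of both programs by the same positive number. The construction adapts the translation $\mathrm{Least}^\bullet$ of Janhunen and Oikarinen (2007).

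**Definition 5.4.** Let $P$ and $Q$ be tame, with their hidden predicates renamed apart. The program $\mathrm{Det}(P,Q)$ has all visible predicates as inputs and contains

1. the rules of $P$ and $Q$ whose head predicates are hidden and determined; and
2. a copy of each rule of each settled component, in which the predicates $p$ of the head and of the premise are replaced by new predicates $p^\bullet$.

In item 2, a choice rule becomes a rule of form (1), with its original head added to the body. The new predicates for $P$ and for $Q$ are distinct.

The program $\mathrm{Det}(P,Q)$ is linear and stratified, and it has no choice rules or constraints. Hence it has exactly one stable model $J^+$ for each visible interpretation $J$.

Let $\Sigma$ consist of its predicates, and define the following functions on interpretations $K$ of $\Sigma$.

- $\omega(K)=\mathrm{Just}_{\mathrm{Det}(P,Q),\mathcal C}(K)$, where $\mathcal C$ contains all recursive components.
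- $f_P(K)=\mathrm{Just}_{P,\mathcal C}(K)$, where $\mathcal C$ contains the unsettled recursive components, provided that $p$ and $p^\bullet$ agree in $K$ for every $p$ in a settled component of $P$. Otherwise $f_P(K)=0$.
- $f_Q$ is defined in the same way for $Q$.

The proviso only restricts which vertex letters occur. By Lemmas 5.2 and 5.3, we therefore obtain a scheme function

$$Z_{P,Q}=\omega\cdot(f_P-f_Q).$$

**Proposition 5.5.** *We have $\omega(K)\neq0$ exactly when $K=J^+$ for some $J$. Moreover, $f_P(J^+)=\#P(J)$ and $f_Q(J^+)=\#Q(J)$. Thus $Z_{P,Q}$ is non-zero exactly on the graphs $J^+$ with $\#P(J)\ne\#Q(J)$.*

*Proof.* The claim about $\omega$ follows from Lemma 3.2.

Let $M$ be a stable model of $P$ with visible part $J$. Its restriction to the determined predicates satisfies the rules taken from $P$ in item 1. Once the visible atoms are facts, the reducts of these rules derive all hidden atoms of this restriction. It is therefore their unique stable model, so $M$ agrees with $J^+$ on the determined predicates.

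Now let $M$ be any supported model that agrees with $J^+$ in this way, and let $C$ be settled. Apart from premises, the body literals of the rules of $C$ have the same values in $M$ as their copies have in $J^+$. By induction on derivations, $p^\bullet(u)\in J^+$ exactly when $p(u)\in M$ is reached by a chain of active rules of $C$ that starts with a rule without a premise. Hence $C$ has an acyclic justification if and only if $p$ and $p^\bullet$ agree for all $p\in C$.

The remaining recursive components are functional. By Lemma 3.2, $f_P(J^+)$ counts each stable model with visible part $J$ once and counts nothing else. The same argument applies to $Q$. ∎

### 5.3 Counting Counter-Examples

It remains to decide whether a scheme function vanishes everywhere. The three lemmas below are proved in Appendix A.

**Lemma 5.6.** *From a scheme one can compute numbers $s$ and $\Delta$ with the following property. If $Z$ is not identically zero, then $Z(G)\neq0$ for some graph $G$ with fewer than $s$ vertices of degree at least $\Delta$.*

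Call these vertices *hubs* and the other vertices *ordinary*. A *numbering* assigns a number in $\{1,\dots,\Delta^2\}$ to each ordinary vertex. Vertices at distance one or two in the subgraph of ordinary vertices must receive different numbers. The graph of Lemma 5.6 can be numbered greedily.

Let $\mathcal G_n$ be the set of all numbered graphs with designated hubs $h_1,\dots,h_j$, for some $j<s$, and ordinary vertices $1,\dots,n$. No degree condition is imposed on the designated hubs. Define

$$S(n)=\sum_{G\in\mathcal G_n}Z(G)^2. \tag{5}$$

Squaring, a familiar device in the comparison of weighted automata, prevents different counter-examples from cancelling. By Lemma 5.6, $Z$ is identically zero if and only if $S(n)=0$ for all $n$.

A *factorial functional* is a linear map $L:\mathbb Q[y_1,\dots,y_r]\to\mathbb Q$ of the form $L(y^\alpha)=\prod_i(\alpha_i!)^{\kappa_i}$, with fixed exponents $\kappa_i\in\{1,-1\}$. We apply it coefficientwise to power series in $\mathbb Q[y][[x]]$.

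**Lemma 5.7.** *One can compute a factorial functional $L$ and a rational function $R(x,y)$ with an expansion in $\mathbb Q[y][[x]]$ such that $L(R)=\sum_n S(n)x^n/n!$.*

**Lemma 5.8.** *Given any such $L$ and $R$, one can compute $n_1$ such that $L(R)$ is either zero or has a non-zero coefficient at some $x^n$ with $n\le n_1$.*

Taking $n_0=n_1+s$ yields the zero test.

**Theorem 5.9.** *From a scheme one can compute $n_0$ such that its function is either identically zero or non-zero on a graph with at most $n_0$ vertices.*

Since $J$ and $J^+$ have the same domain, Proposition 5.5 and Theorem 5.9 give our main result.

**Theorem 5.10.** *Let $P$ and $Q$ be tame programs in the guarded two-variable language of Definition 2.1, with the same visible and input predicates. One can compute $n_0$ such that $P\equiv_{\mathrm v}^{\forall}Q$ if and only if $P$ and $Q$ are visibly equivalent on all instances with at most $n_0$ elements. In particular, $\equiv_{\mathrm v}^{\forall}$ is decidable for tame programs.*

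The same test answers several related questions. Following Janhunen and Oikarinen, call stable models *separable* if no two of them have the same visible part. A *cost function* is a sum $\sum_i w_i|p_i|$, with natural weights $w_i$ and unary predicates $p_i$.

**Corollary 5.11.** *The following questions are decidable.*

1. *Are two tame programs visibly equivalent on every instance on which a given linear program has a stable model?*
2. *Given two tame programs with cost functions, is there on every instance a bijection between their stable models that preserves visible parts and costs?*
3. *Does a tame program have separable stable models on every instance?*
4. *Is a given linear program tame?*

*Proof.* (1) Rename the non-input predicates of the third program apart, and multiply $Z_{P,Q}$ by its function $\mathrm{Just}$ for all recursive components.

(2) Choose $m$ so that all costs are at most $m|U|$. Add unary input predicates $q_1,\dots,q_m$ to both programs. Use rules (4) and constraints to require that the cost equals $\sum_j|q_j|$. This preserves tameness, so Theorem 5.10 applies.

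(3) Take $Q=P$ and test $\omega f_P(f_P-1)$.

(4) Without its tracks, the scheme constructed for $\mathrm{Just}_{P,\{C\}}$ counts all justifications of $C$, acyclic or not. Every supported model has at least one. Thus $C$ is functional exactly when this function equals $\mathrm{Just}_{P,\emptyset}$. The other conditions are syntactic. ∎

## 6 Limits of Decidability

All programs in the next theorem remain guarded and use two variables.

**Theorem 6.1.** *The following problems are undecidable.*

1. *Whether $P\equiv_{\mathrm v}^{\forall}Q$, for linear programs in which all recursive components but one are functional.*
2. *Whether $P\equiv_{\mathrm v}^{\forall}Q$, for programs without hidden predicates whose recursion is unary and whose rules have at most two premises.*
3. *Whether two tight programs have the same set of visible parts of stable models on every instance.*
4. *Whether two tight programs have the same stable models of minimum cost on every instance, for a given cost function.*

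Item 2 parallels the undecidability results of Bonatti and Peron (2004) for logics with recursion and counting. Item 1 uses an identity of Satyanarayana and Prabhakar (1978), whose short proof we include.

*Proof.* We reduce from Post's correspondence problem for pairs of non-empty words $(\alpha_i,\beta_i)$. Mark the letters of $\alpha_i$ as *upper* and those of $\beta_i$ as *lower*. Let $\mathcal L$ be the regular language of non-empty concatenations of the marked blocks $\alpha_i\beta_i$. The problem has a solution exactly when some word of $\mathcal L$ has an increasing, letter-preserving bijection from its upper to its lower positions.

Use binary input predicates $\mathsf s,\mathsf g$, and unary ones for marked letters and for the states of an automaton accepting $\mathcal L$. An instance is *well formed* if the following hold.

- The relation $\mathsf s$ is a partial injection, and exactly one element has no predecessor. Thus $\mathsf s$ consists of one path and possibly some cycles.
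- Every element has one marked letter and one state. These respect the transitions along $\mathsf s$, and the initial and accepting conditions at the ends of the path.
- The relation $\mathsf g$ is a letter-preserving bijection from upper to lower elements.

A program $\mathrm{WF}$ without choice rules or dependency cycles checks these conditions. It has one stable model on well-formed instances and none on others.

For a well-formed instance, define a digraph $D$ on $U\times\{0,1,2\}$ with five kinds of arcs:

$$(u,0)\to(\mathsf su,1),\quad (u,1)\to(\mathsf su,1),\quad (u,1)\to(\mathsf gu,2),\quad (u,2)\to(\mathsf su,2),\quad(\mathsf gu,2)\to(u,0).$$

If $\mathsf s$ has a cycle, so does $D$. Otherwise $\mathsf s$ orders $U$, and every cycle of $D$ meets $U\times\{0\}$. A path from $(u,0)$ can next meet this set at $(u'',0)$ exactly when some upper $u'>u$ satisfies $\mathsf gu'\le\mathsf gu''$. If $\mathsf g$ is increasing, then $u''>u$, so $D$ is acyclic. An inversion of $\mathsf g$ gives a cycle with $u''=u$. Hence the correspondence problem is solvable if and only if $D$ is acyclic for some well-formed instance.

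An arc of kind $e$ leads from $(X,i_e)$ to $(Y,j_e)$ and is described by an atom $E_e(X,Y)$, which is $\mathsf s(X,Y)$, $\mathsf g(X,Y)$, or $\mathsf g(Y,X)$. Every node has at most one incoming arc of each kind. All programs below contain $\mathrm{WF}$ and the rules $\mathsf{has}_e(Y)\leftarrow E_e(X,Y)$. The notation $(l_e)_{j_e=j}$ lists the literals for the at most two kinds with $j_e=j$.

*Item 1.* Hide all non-input predicates and add

$$\begin{array}{ll}
\{\mathsf{sel}_e(Y)\}\leftarrow\mathsf{has}_e(Y). & \mathsf r_j(Y)\leftarrow({\sim}\mathsf{has}_e(Y))_{j_e=j}.\\
\mathsf r_{j_e}(Y)\leftarrow E_e(X,Y),\ \mathsf{sel}_e(Y),\ \mathsf r_{i_e}(X). & \leftarrow{\sim}\mathsf r_j(X).
\end{array}$$

These rules select a set of arcs through which every node is reachable from the sources of $D$. Two further unary predicates accumulate the parity of the number of selected arcs along the $\mathsf s$-path. Their component is functional because predecessors are unique. Require every element to receive a parity, which excludes $\mathsf s$-cycles. Let $P$ require even parity at the end of the path, and let $Q$ require odd parity.

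For a set $B$ of nodes, put $\psi(D,B)=\sum_F(-1)^{|F|}$, summed over the sets of arcs $F$ through which every node is reachable from $B$. On a well-formed instance without $\mathsf s$-cycles, $\#P-\#Q=\psi(D,B)$ for the set $B$ of sources. On all other instances both counts are zero.

If $D$ is acyclic, $F$ qualifies exactly when it contains an incoming arc of every non-source. The sum then factors into terms $-1$ and is non-zero.

If $D$ has a cycle, we show that $\psi(D,B)=0$ for every $B$ by induction on the number of arcs. If some arc ends in $B$, adding or removing it cancels the terms in pairs. Otherwise the cycle avoids $B$. If no arc leaves $B$, the sum is empty. If an arc $a$ leads from $B$ to $v$, then

$$\psi(D,B)=\psi(D-a,B)-\psi(D-a,B\cup\{v\})=0,$$

because $D-a$ retains the cycle. Thus $P\equiv_{\mathrm v}^{\forall}Q$ exactly when the correspondence problem has no solution.

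*Item 2.* Use instead

$$\begin{array}{ll}
\mathsf b_e(Y)\leftarrow{\sim}\mathsf{has}_e(Y). & \mathsf b_e(Y)\leftarrow E_e(X,Y),\ \mathsf r_{i_e}(X).\\
\mathsf r_j(Y)\leftarrow(\mathsf b_e(Y))_{j_e=j}. & \leftarrow{\sim}\mathsf r_j(X).
\end{array}$$

A node is derived once all its predecessors are derived. This program has a stable model exactly when the instance is well formed and $D$ is acyclic. Compare it with a program that has no stable models.

*Items 3 and 4.* Hide all non-input predicates, and let $P$ use

$$\begin{array}{ll}
\{\mathsf r_j(X)\}. & \mathsf b_e(Y)\leftarrow E_e(X,Y),\ \mathsf r_{i_e}(X).\\
\leftarrow\mathsf r_j(Y),\ ({\sim}\mathsf b_e(Y))_{j_e=j}. & \mathsf{some}\leftarrow\mathsf r_j(X).\qquad \mathsf{pay}(X)\leftarrow{\sim}\mathsf{some}.
\end{array}$$

It selects a set of nodes each of which has a predecessor in the set. The empty set always qualifies, and a non-empty set qualifies for some choice exactly when $D$ has a cycle. Let $Q$ add the constraint $\leftarrow{\sim}\mathsf{some}$, and let the cost be $|\mathsf{pay}|$. For both items, the programs differ precisely on the well-formed instances with acyclic $D$. ∎

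## 7 Conclusion

For tame guarded two-variable programs, visible equivalence on all finite instances follows from visible equivalence up to a computable domain size. Hidden atoms may be guessed and need not be determined by the visible ones. The bijection required by visible equivalence is essential here, since comparing projections is undecidable already for tight programs.

Several questions remain.

- The result establishes decidability only. The constructed bound is very large, and we provide neither a complexity classification nor an implementation.
- Unguarded rules, predicates of higher arity, and arithmetic on terms are not covered. In particular, the $n$-queens encodings studied by Janhunen and Oikarinen lie outside the language.
- The programs in Theorem 6.1(1) are not separable. We do not know whether visible equivalence is decidable for all separable linear programs.

## Appendix A: Proofs

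### Proof of Lemma 5.3

Let $M$ be a supported model containing a non-input atom with distinct arguments $u,v$. A rule supporting it has a true guard with the same two arguments. The guard belongs to a lower component, since binary predicates are not recursive. By induction, some input fact contains $u$ and $v$, so $\{u,v\}$ is an edge of $K$. Similarly, a pair $\pi(p(u))=q(v)$ with $u\ne v$ comes from a rule with a true guard and lies on an edge.

Regard $\pi$ as a set of pairs of unary atoms. Colour a vertex $u$ by the restriction of $(K,M,\pi)$ to atoms over $\{u\}$. Colour a dart $(u,v)$ by the restriction to atoms over $\{u,v\}$. After renaming $u,v$ to $X,Y$, there are finitely many colours, and they project to the letters of $K$.

Conversely, a colouring describes a unique triple $(K,M,\pi)$ if its vertices agree on nullary atoms and every dart agrees with the vertex it leaves. These conditions depend only on which profiles occur.

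Choose $\theta\ge2$ at least as large as every bound in a rule (3). We check that the census determines whether $M$ is a supported model and $\pi$ consists of justifications for $\mathcal C$.

- An instance of (1) or (2) on at most one element is evaluated in a vertex colour. On two adjacent elements it is evaluated in a dart colour. On two non-adjacent elements its guard is false.
- The body of an instance of (3) is determined by the profile of its head element, since the weights are non-negative.
- The body of a rule (4) is a linear inequality in the census, once the nullary atoms are fixed.
- Support for an atom containing exactly one element is determined by the profile of that element. Support for an atom containing two elements is determined by a dart colour. Support for a nullary atom is determined by the census.
- The profile of $u$ determines which atoms at $u$ are pending, whether each has zero, one, or several $\pi$-images, and whether each image is the premise of an active rule for that atom.

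All these conditions are effectively Presburger-definable. Let $\lambda$ be their indicator function. Take the unary predicates as tracks. For a vertex colour, let $A_\gamma$ list the pairs of $\pi$ within the vertex. For a dart colour, let it list the pairs from the first element to the second. Then $F(H)$ is the graph of $\pi$. Its out-degrees are at most one whenever $\lambda=1$, so $\chi(F(H))$ tests acyclicity. ∎

### Proof of Lemma 5.6

We represent edges by elements of a finite-dimensional algebra, in the spirit of the graph algebras of Freedman et al. (2007). Cycle signs are expressed by anticommuting generators. This is a classical device, used for partition functions by Regts and Sevenster (2021).

For a finite set $V$, let $B_V$ be the complex algebra with

- central generators $z_{v,\gamma}$, for $v\in V$ and dart colours $\gamma$, subject to $z_{v,\gamma}^{\theta+1}=z_{v,\gamma}^{\theta}$; and
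- exterior generators $\xi_a,\eta_a$, for $a\in V\times T$, which anticommute and have square zero.

If there are $g$ dart colours, then $\dim B_V\le d^{|V|}$ for $d=\max\{2,(\theta+1)^g4^{|T|}\}$. For $W\subseteq V$, the algebra $B_W$ is a subalgebra of $B_V$.

For an edge $e=\{u,v\}$, define

$$b_e=\sum_\gamma z_{u,\gamma}z_{v,\bar\gamma}\prod_{(i,j)\in A_\gamma}(1-\xi_{u,i}\eta_{v,j})\prod_{(i,j)\in A_{\bar\gamma}}(1-\xi_{v,i}\eta_{u,j}),$$

where $\gamma$ ranges over the colours that project to the letter of $(u,v)$. This element has even exterior degree and is therefore central.

**Claim 1.** There is a linear functional $\varphi$ on $B_V$, depending only on the scheme, $V$, and the vertex letters, such that $Z(G)=\varphi\big(\prod_{e\in G}b_e\big)$.

For a digraph $F$, consider the coefficient of $\prod_a\xi_a\eta_a$ in

$$\prod_a(1+\xi_a\eta_a)\prod_{(a,a')\in F}(1-\xi_a\eta_{a'}).$$

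A term contributes exactly when its selected arcs form disjoint cycles and the remaining nodes are supplied by the first product. A cycle of length $m$ has sign $(-1)^m(-1)^{m-1}=-1$. The coefficient is therefore $\chi(F)$.

Expanding $\prod_e b_e$ sums over the colourings of darts, and the exponents of the $z$-generators record the capped dart counts. Define $\varphi$ on a monomial $z^\alpha\zeta$, with $\zeta$ exterior, as a sum over the colourings of vertices. Each summand is the value of $\lambda$ on the census given by that colouring and $\alpha$, multiplied by the coefficient of $\prod_a\xi_a\eta_a$ in

$$\zeta\prod_a(1+\xi_a\eta_a)\prod_{(a,a')}(1-\xi_a\eta_{a'}).$$

The last product ranges over the arcs contributed by the vertex colours. This proves Claim 1.

Fix a lettered vertex set $V$ that carries a graph with non-zero value. Among these graphs, choose $G$ with the fewest edges and, subject to that, with the largest sum of squared degrees. Put $c=d^3$.

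**Claim 2.** Every $W\subseteq V$ spans at most $c|W|$ edges of $G$.

Suppose that $W$ spans edges $e_1,\dots,e_m$ with $m>c|W|$. We choose complex numbers $\mu_i$ successively and define ideals

$$I_0=B_W,\qquad I_i=(b_{e_i}-\mu_i)I_{i-1}.$$

The element $b_{e_i}$ lies in an algebra of dimension at most $d^2$. Hence some product of at most $d^2$ factors $b_{e_i}-\mu$ is zero. These factors act on $I_{i-1}$, and the nullity of a product is at most the sum of the nullities. One of them therefore has nullity at least $d^{-2}\dim I_{i-1}$. Choose $\mu_i$ accordingly. Then

$$\dim I_m\le d^{|W|}(1-d^{-2})^m<d^{|W|}\exp(-d|W|)<1,$$

so $\prod_i(b_{e_i}-\mu_i)=0$.

Multiply this identity by the elements of the other edges and apply $\varphi$. The result expresses $Z(G)$ as a linear combination of values on graphs with fewer edges. These values are zero, a contradiction.

Now choose $N$ with $N!>d^{2N}$, and put $s=N(4cN+1)$ and $\Delta=2s+N$.

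**Claim 3.** Fewer than $s$ vertices of $G$ have degree at least $\Delta$.

Suppose that $W$ is a set of $s$ such vertices. Let $W'$ contain the vertices outside $W$ that have more than $2c$ neighbours in $W$. Claim 2 gives $(2c+1)|W'|\le c(s+|W'|)$, so $|W'|<s$. For each $v\in W$ we can thus choose $N$ neighbours outside $W\cup W'$.

Join two vertices of $W$ in an auxiliary graph if one is adjacent to a chosen neighbour of the other. This graph has at most $2cNs$ edges. By Turán's bound, it has an independent set of size $s/(4cN+1)=N$. List such a set as $v_1,\dots,v_N$, in order of non-increasing degree in $G$.

Let $E_i$ consist of $i-1$ edges from $v_i$ to its chosen neighbours. For a permutation $\sigma$ of $\{1,\dots,N\}$, form $G^\sigma$ by moving the end $v_i$ of each edge in $E_i$ to $v_{\sigma(i)}$, keeping all letters. Each chosen neighbour has exactly one edge to $\{v_1,\dots,v_N\}$, so $G^\sigma$ is simple.

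The degree of $v_{\sigma(i)}$ in $G^\sigma$ is $\beta_{\sigma(i)}+i-1$, where the numbers $\beta_j=\deg_G v_j-(j-1)$ decrease strictly. All other degrees are unchanged. By the strict rearrangement inequality, every $\sigma\ne\mathrm{id}$ increases the sum of squared degrees. The choice of $G$ therefore gives

$$Z(G^\sigma)=0\quad\text{for all }\sigma\neq\mathrm{id}. \tag{6}$$

Introduce new vertices $V'=\{v_1',\dots,v_N'\}$ and move the end $v_i$ of each edge in $E_i$ to $v_i'$. Let $b\in B_{V\cup V'}$ be the product of the edge elements of the resulting graph. Let $\rho_\sigma$ be the automorphism that renames $v_i'$ to $v'_{\sigma(i)}$. Let $\iota:B_{V\cup V'}\to B_V$ be the homomorphism that renames $v_i'$ to $v_i$. Then

$$Z(G^\sigma)=\varphi(\iota(\rho_\sigma b)).$$

Since $N!>(\dim B_{V'})^2$, there is a non-trivial relation $\sum_\sigma c_\sigma\rho_\sigma=0$ on $B_{V'}$. Composing it with a suitable $\rho_\sigma$, we may assume $c_{\mathrm{id}}\neq0$. The relation holds on all of $B_{V\cup V'}$, because this algebra is spanned by products $a'a$ with $a'\in B_{V'}$ and $a\in B_V$, and $\rho_\sigma(a'a)=\rho_\sigma(a')a$.

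It follows that $\sum_\sigma c_\sigma Z(G^\sigma)=0$. Together with (6), this gives $Z(G)=0$, a contradiction. ∎

### Proof of Lemma 5.7

By Lemma 5.2, $Z^2$ has a scheme, and all colours and tracks below refer to that scheme. Expanding (5) expresses $S(n)$ as a sum over *configurations*. A configuration consists of a numbered coloured graph $H$ and a set $\mathcal K$ of disjoint cycles in $F(H)$. Its weight is $\lambda(\mathrm{cen}(H))(-1)^{|\mathcal K|}$.

We represent $\mathcal K$ by marking its arcs. Each vertex or dart of colour $\gamma$ then carries a subset of $A_\gamma$. A marking represents a set of disjoint cycles exactly when every node has equal marked in-degree and out-degree, both at most one.

We split a configuration into finite pieces of data.

- The *sort* of an edge between ordinary vertices gives the two numbers at its ends, and the colours and marks of its darts. Its *lower* end is the end with the smaller number.
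- The *type* of an ordinary vertex gives its number, colour, and marks, and the sorts of its edges to ordinary vertices. For each hub, it also says whether there is an edge and gives the colours and marks on that edge. A type has at most one sort leading to each other number, and none leading to its own number.
- The *core* gives the hubs and the edges between them, with their colours and marks.

There are finitely many sorts, types, and cores. Fix a core, and let $k=(k_\tau)$ give the number of ordinary vertices of each type. The core and $k$ determine the census. Indeed, a type determines a profile, and the dart counts at hubs are linear in $k$. We write $\lambda(k)$ for the resulting value, which is Presburger-definable. Consider the following conditions on $k$.

1. For each sort $e$, the numbers of lower and upper ends are equal. Denote their common value by $m_e(k)$.
2. The condition on marked degrees holds at every node of a hub and at every node of a type that occurs.
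3. If a sort $e$ has an odd number of marked arcs, then $m_e(k)\le1$.

The first two conditions hold for every configuration. Suppose that they hold, and fix one of the $n!/\prod_\tau k_\tau!$ assignments of types to $1,\dots,n$, where $n=|k|=\sum_\tau k_\tau$. The configurations with this assignment correspond exactly to the choices of one bijection from lower to upper ends for each sort. Every such choice gives a simple graph with a valid numbering, because a vertex has at most one edge towards each number.

Now exchange the upper ends of two edges of sort $e$. For every marked arc of the sort, this exchanges the heads of two marked arcs of the configuration. Each such exchange multiplies the permutation formed by the marked arcs by a transposition, and so changes the parity of its number of cycles.

If condition 3 fails, these exchanges cancel the configurations in pairs. If it holds, all $\prod_e m_e(k)!$ choices have the same sign $\varepsilon(k)$. By symmetry, the sign is also independent of the assignment of types. Call $k$ *feasible* if all three conditions hold. We obtain

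$$\frac{S(n)}{n!}=\sum_{\text{cores}}\ \sum_{\substack{k\text{ feasible}\\|k|=n}}\lambda(k)\,\varepsilon(k)\,\frac{\prod_e m_e(k)!}{\prod_\tau k_\tau!}. \tag{7}$$

We use the following classical fact. Every Presburger-definable subset of $\mathbb N^r$ is a finite disjoint union of sets

$$\{k^0+n_1p_1+\dots+n_\ell p_\ell : n_1,\dots,n_\ell\in\mathbb N\},$$

where $k^0,p_i\in\mathbb N^r$ and the $p_i$ are linearly independent (Ginsburg and Spanier 1966; Eilenberg and Schützenberger 1969). Such a decomposition can be found by enumeration, since Presburger arithmetic is decidable. Apply this fact to the feasible vectors for each core and each value of $\lambda$.

Consider one set of the decomposition. The vector $k^0+np_i$ is feasible for every $n$. Hence $p_i$ satisfies condition 1, and its types satisfy condition 2. Its types have no marked arcs to or from hubs, since marked degrees at hubs are bounded. Choose any bijections for the sorts of $p_i$. This gives a piece whose marked arcs form cycles among its own ordinary vertices. Let $\varepsilon_i$ be their sign.

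Adding $n_i$ copies of each piece to a configuration for $k^0$, with the hubs shared, gives a configuration for $k^0+\sum_i n_ip_i$. Therefore

$$\varepsilon\Big(k^0+\sum_i n_ip_i\Big)=\varepsilon(k^0)\prod_i\varepsilon_i^{n_i}.$$

Put $\langle k\rangle=x^{|k|}\prod_\tau y_\tau^{k_\tau}\prod_e y_e^{m_e(k)}$. The sum of $\lambda(k)\varepsilon(k)\langle k\rangle$ over our set is

$$\frac{\lambda(k^0)\,\varepsilon(k^0)\,\langle k^0\rangle}{\prod_i(1-\varepsilon_i\langle p_i\rangle)}.$$

Every $\langle p_i\rangle$ is divisible by $x$, so this function expands in $\mathbb Q[y][[x]]$. Let $R$ be the sum of these finitely many computable functions. Let $L$ have exponent $1$ for the variables $y_e$ and exponent $-1$ for the variables $y_\tau$. Then (7) gives the claim. ∎

### Proof of Lemma 5.8

We use the dimension-counting method of Lipshitz (1988) and Zeilberger (1990). Related methods were applied to the enumeration of regular graphs by Gessel (1990).

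Write $L=L_1\otimes\dots\otimes L_r$, where $L_i(y_i^a)=(a!)^{\kappa_i}$. Define $\partial=x\,\frac{d}{dx}$ and

$$\delta_i=\begin{cases}y_i\frac{d}{dy_i}+1-y_i&\text{if }\kappa_i=1,\\[2pt] y_i^2\frac{d}{dy_i}+y_i-1&\text{if }\kappa_i=-1.\end{cases}$$

These operators commute. Evaluation on monomials shows that $L_i\delta_i=0$. Moreover, $\delta_i$ raises the degree of each non-zero polynomial in $y_i$ by one, so it is injective on $\mathbb Q[y_i]$.

Write $R=R_1/R_2$ with polynomials of total degree at most $g$ in $y$. For $|\beta|+j\le m$, the function $\delta^\beta\partial^jR$ can be written with denominator $R_2^{m+1}$ and a numerator of degree at most $(m+1)(g+1)$ in $y$. These functions lie in a space of dimension $O(m^r)$ over $\mathbb Q(x)$, whereas there are $\binom{m+r+1}{r+1}$ of them.

Increasing $m$ and using linear algebra, we therefore find a relation

$$\sum_\beta\delta^\beta D_\beta R=0,\qquad D_\beta=\sum_j c_{\beta,j}(x)\,\partial^j, \tag{8}$$

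with polynomial coefficients $c_{\beta,j}$ that are not all zero.

Choose a componentwise minimal $\beta$ with $D_\beta\neq0$. By injectivity, there are linear functionals $L_i'$ on $\mathbb Q[y_i]$ with $L_i'\delta_i^{\beta_i}=L_i$. They satisfy $L_i'\delta_i^a=0$ for $a>\beta_i$. Every other index that occurs in (8) exceeds $\beta$ in some coordinate. Applying $L_1'\otimes\dots\otimes L_r'$ coefficientwise to (8) thus leaves

$$D_\beta L(R)=0.$$

Write $D_\beta=\sum_{i\ge i_0}x^iq_i(\partial)$ with polynomials $q_i$ and $q_{i_0}\ne0$. If $L(R)$ has lowest non-zero term $a x^n$, then the coefficient of $x^{n+i_0}$ in the last equation is $a\,q_{i_0}(n)$. Hence $q_{i_0}(n)=0$. Let $n_1$ be the largest natural root of $q_{i_0}$, or $0$ if it has none. ∎

## References

van Aardenne-Ehrenfest, T. and de Bruijn, N. G. 1951. Circuits and trees in oriented linear graphs. *Simon Stevin* 28.

Bonatti, P. A. and Peron, A. 2004. On the undecidability of logics with converse, nominals, recursion and counting. *Artificial Intelligence* 158.

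Cai, J.-Y. and Young, B. 2025. Vanishing signatures, orbit closure, and the converse of the Holant theorem. arXiv:2509.10991.

Charatonik, W. and Witkowski, P. 2016. Two-variable logic with counting and trees. *ACM Transactions on Computational Logic* 17.

Eilenberg, S. and Schützenberger, M. P. 1969. Rational sets in commutative monoids. *Journal of Algebra* 13.

Eiter, T., Tompits, H., and Woltran, S. 2005. On solution correspondences in answer-set programming. In *Proceedings of IJCAI*.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Fandinno, J., Hansen, Z., Lierler, Y., Lifschitz, V., and Temple, N. 2023. External behavior of a logic program and verification of refactoring. *Theory and Practice of Logic Programming* 23.

Freedman, M., Lovász, L., and Schrijver, A. 2007. Reflection positivity, rank connectivity, and homomorphism of graphs. *Journal of the American Mathematical Society* 20.

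Gessel, I. M. 1990. Symmetric functions and P-recursiveness. *Journal of Combinatorial Theory, Series A* 53.

Ginsburg, S. and Spanier, E. H. 1966. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16.

Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics* 16.

Janhunen, T. and Oikarinen, E. 2007. Automated verification of weak equivalence within the SMODELS system. *Theory and Practice of Logic Programming* 7.

Jeż, A., Michaliszyn, J., and Witkowski, P. 2026. Finite satisfiability of two-variable logic with arbitrarily many successors. arXiv:2610.19943.

Lipshitz, L. 1988. The diagonal of a D-finite power series is D-finite. *Journal of Algebra* 113.

Lovász, L. 1967. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae* 18.

Regts, G. and Sevenster, B. 2021. Mixed partition functions and exponentially bounded edge-connection rank. *Annales de l'Institut Henri Poincaré D* 8.

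Satyanarayana, A. and Prabhakar, A. 1978. New topological formula and rapid algorithm for reliability analysis of complex networks. *IEEE Transactions on Reliability* 27.

Shmueli, O. 1993. Equivalence of Datalog queries is undecidable. *Journal of Logic Programming* 15.

Simons, P., Niemelä, I., and Soininen, T. 2002. Extending and implementing the stable model semantics. *Artificial Intelligence* 138.

Young, B. 2022. Equality on all #CSP instances yields constraint function isomorphism via interpolation and intertwiners. arXiv:2211.13688.

Zeilberger, D. 1990. A holonomic systems approach to special functions identities. *Journal of Computational and Applied Mathematics* 32.
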